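# ONE FAMILY OF NON-LINEARITIES FOR ALL INTERVALS: WHEN TO CHOOSE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreinovich and Quintana proved that if a criterion for comparing $m$-dimensional linear families of activation functions is shift- and scale-invariant and has a unique optimum, then the optimal family consists of polynomials. Can uniqueness be dropped? We study this question for functions of one variable. Our criteria judge a family by its worst uniform approximation error over all intervals, with no bound on the coefficients.

Among families with $m-1$ continuous derivatives, polynomials are optimal for every such criterion. For families with $k<m$ continuous derivatives and targets in the Sobolev ball $\int|f'|^2\le1$, we find the exact order of the optimal error for all $m$ and $k$. For $k\le m/2$ it is $1/m$, while polynomials give $1/\sqrt m$. So one space attains Kashin's rate on all intervals at once. For Lipschitz targets, the Kolmogorov width $1/(2m)$ is asymptotically attainable on all intervals at once if and only if $k=o(m)$.

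## 1. THE PROBLEM

Suppose that the activation function of a neuron is $C_1f_1(y)+\dots+C_mf_m(y)$, where the functions $f_i$ are fixed and the coefficients $C_i$ are adjustable. Which $f_i$ should be built in?

An answer is given in [Kreinovich Quintana 1991, Theorem 4]. Assume that the comparison of families is unaffected by shifts and rescalings of $y$. Assume also that the criterion is *final*, i.e., has exactly one optimal family. Then that family consists of polynomials. Finality is defended there on the grounds that ties can be broken by further criteria.

**Why does finality matter?** The only role of finality is to make the optimal family itself invariant. If an invariant criterion has many good families, shifts and rescalings may permute them without fixing any. Breaking the ties would then destroy the invariance.

We show that this happens for a natural criterion, and we compute how much is lost by choosing polynomials. The loss depends on how many derivatives the $f_i$ are required to have.

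## 2. WHAT IS KNOWN

On a single interval, choosing the best $m$-dimensional space is the problem of Kolmogorov widths (see [Pinkus 1985], and [Yang Zhang 2026] for recent work on splines). We use the uniform norm and two classes of absolutely continuous functions on $[0,1]$:
$$\mathrm{Lip}=\{f:\ |f'|\le1\text{ a.e.}\},\qquad H=\Big\{f:\ \int_0^1|f'|^2\le1\Big\}.$$

The width of Lip is $1/(2m)$. Polynomials of degree $<m$ are asymptotically worse by the factor $\pi/2$ [Nikol'skii 1946].

For $H$, polynomials give an error of order $m^{-1/2}$, whereas the width has order $1/m$ [Kashin 1977]. Behind this lies a finite-dimensional result. Let $w(N,n)$ be the smallest $\varepsilon$ such that some $n$-dimensional subspace of $\mathbb R^N$ approximates every Euclidean unit vector within $\varepsilon$ in the maximum norm. Then
$$w(N,n)\asymp\min\Big\{1,\sqrt{\ln(eN/n)/n}\Big\},\qquad 1\le n<N.\tag{1}$$
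This sharp form is due to [Garnaev Gluskin 1984]; see [Foucart et al. 2010, Theorem 1.1] for the dual statement. Here $\asymp$ means equality up to absolute constant factors.

The optimal spaces in these results are built for one given interval. A spline space, for example, is no better than polynomials of the same degree on an interval between two knots. Finite-dimensional spaces of fractal functions that are closed under halving the interval occur in subdivision theory [Micchelli Prautzsch 1989]. However, we know of no earlier result in which one space attains these widths on all intervals.

## 3. WHAT WE PROPOSE

### 3.1. Motivations of the definitions

The family is fixed before we know the range in which the signal $y$ will vary. Once that range and the desired response are known, we adjust the coefficients. So we judge a family by its error for the worst range and the worst response. Since all ranges are treated alike, this criterion is shift- and scale-invariant.

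### 3.2. Definitions and the main result

**Definitions.** Let $0\le k<m$ be integers. By $\mathcal F_m^k$ we denote the set of linear spaces $V\subset C^k(\mathbb R)$ of dimension at most $m$. Its elements are called *families*. By $P_k$ we denote the polynomials of degree at most $k$.

For an interval $I=[a,b]$ with $a<b$, put $v_I(t)=v(a+(b-a)t)$ for $0\le t\le1$, and $V_I=\{v_I:v\in V\}$. Let $\|\cdot\|$ be the uniform norm on $[0,1]$. For a non-empty class $K\subset C[0,1]$, put
$$E(K,W)=\sup_{f\in K}\inf_{w\in W}\|f-w\|,\qquad J_K(V)=\sup_I E(K,V_I),\qquad J_K(m,k)=\inf_{V\in\mathcal F_m^k}J_K(V).$$
A family with smaller $J_K$ is *better*.

For very smooth families, finality is not needed.

**THEOREM 1.** *For every class $K$, the family $P_{m-1}$ minimizes $J_K$ over $\mathcal F_m^{m-1}$.*

Our main result describes what happens with fewer derivatives.

**THEOREM 2.** *For all $0\le k<m$, with $n=m-k$,*
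$$J_H(m,k)\asymp\frac1{\sqrt m}\,\min\Big\{1,\sqrt{\frac{\ln(em/n)}{n}}\Big\}.$$

*Comments.* 1. For $k\le m/2$ the order is $1/m$. This strengthens Kashin's theorem for $H$: a single space has the optimal order on every interval of the line, whatever its position and length.

2. As $m\to\infty$, polynomials are optimal up to a constant factor exactly when $m-k=O(\ln m)$. The order $1/m$ is attained exactly when $m-k\asymp m$.

3. The proof of Theorem 1 is local. So a family that beats polynomials is not of class $C^{m-1}$ on any interval.

4. Our families use very large coefficients on short intervals. We make no claim about numerical stability.

(All proofs are in Section 5.)

## 4. RELATED RESULTS

### 4.1. Can the factor $\pi/2$ be removed?

By Theorem 1 and Nikol'skii's result, $2m\,J_{\rm Lip}(m,m-1)\to\pi/2$. With fewer derivatives, serving all intervals can cost asymptotically nothing.

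**THEOREM 3.** *Let $0\le k_m<m$. Then $2m\,J_{\rm Lip}(m,k_m)\ge1$, and this quantity tends to $1$ as $m\to\infty$ if and only if $k_m/m\to0$.*

### 4.2. What does finality cost?

As in [Kreinovich Quintana 1991], a general criterion is a consistent pair of relations, "better" and "equivalent". A family is *optimal* if it is better than or equivalent to every family. We call a criterion *invariant* if both relations are preserved by the substitutions $y\mapsto ay+b$ with $a>0$.

**THEOREM 4.** *There are absolute constants $c,C>0$ such that the following holds for $1\le k<m$ and $n=m-k$.*

*(a) If $V$ is optimal for a final invariant criterion on $\mathcal F_m^k$, then*
$$J_H(V)\ge c\sqrt{n/\ln(em/n)}\;J_H(m,k).$$

*(b) If $n\ge C\ln m$, then the invariant criterion of minimizing $\max\{J_H(V),\,2J_H(m,k)\}$ has optimal families, and none of them is optimal for any final invariant criterion on $\mathcal F_m^k$.*

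*Comment.* For $1\le k\le m/2$, every final invariant criterion thus loses a factor of order at least $\sqrt m$. In (b), the ties cannot be broken in any invariant way.

## 5. PROOFS

We use three classical inequalities (see [DeVore Lorentz 1993]).

- *Jackson:* the distance from $f\in C[0,1]$ to $P_{m-1}$ is at most $C\omega(f,1/m)$, where $\omega$ is the modulus of continuity.
- *Favard:* a 2-periodic 1-Lipschitz function is within $1/(2N)$ of some sum $\sum_{|\nu|<N}\alpha_\nu e^{i\pi\nu t}$.
- *Bernstein:* every such sum $g$ satisfies $\sup|g'|\le\pi N\sup|g|$.

We also use the de la Vallée Poussin kernel $\Phi_N=2\Psi_{2N}-\Psi_N$, where $\Psi_N(\theta)=\sum_{|\nu|<N}(1-|\nu|/N)e^{i\nu\theta}\ge0$. Its Fourier coefficients lie in $[0,1]$, equal 1 for $|\nu|\le N$, and vanish for $|\nu|\ge2N$. Convolution with $\Phi_N$ has norm at most 3 in the uniform norm and at most 1 in $L^2$. Recall that averaging over $G$ equally spaced points of the period gives the exact mean of a trigonometric polynomial of degree $<G$.

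### 5.1. Smooth families nearly contain polynomials

The idea of the first lemma is familiar from best local approximation [Chui Shisha Smith 1975].

**Lemma 1.** *If $V\in\mathcal F_m^k$ and $K$ is bounded, then $J_K(V)\ge\inf E(K,W)$, where $W$ ranges over the spaces with $P_k\subset W\subset C[0,1]$ and $\dim W\le m$.*

*Proof.* Let $r\le k+1$ be the largest integer such that, at some point $x_0$, the map $v\mapsto(v(x_0),\dots,v^{(r-1)}(x_0))$ sends $V$ onto $\mathbb R^r$. For $0\le j<r$, choose $v_j\in V$ with
$$v_j(x)=(x-x_0)^j+o(|x-x_0|^{r-1}).$$

Suppose that $r\le k$. The Wronskian of the $v_j$ is non-zero near $x_0$. By maximality of $r$, all $v\in V$ satisfy there one equation $v^{(r)}=\sum_{i<r}c_i(x)v^{(i)}$. The $c_i$ are continuous, by Cramer's rule. Uniqueness for this equation shows that $V$ has dimension $r$ near $x_0$. So, whether $r\le k$ or $r=k+1$, for $I=[x_0,x_0+h]$ and small $h$ we have
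$$\dim V_I+(k+1-r)\le m.$$

As $h\to0$, the functions $p_j=h^{-j}(v_j)_I$ tend uniformly to $t^j$. Fix bounded functionals $\lambda_j$ on $C[0,1]$ with $\lambda_j(t^i)=\delta_{ij}$ for $i,j<r$, and put
$$T_hf=f+\sum_{j<r}\lambda_j(f)(p_j-t^j).$$
Then $T_h\to\mathrm{Id}$ in norm, and $T_h^{-1}V_I\supset P_{r-1}$. Hence $W_h=T_h^{-1}V_I+P_k$ has dimension at most $m$. A best approximation to $f$ from $V_I$ has norm at most $2\|f\|$, so
$$E(K,W_h)\le J_K(V)+2\|T_h^{-1}-\mathrm{Id}\|\sup_{f\in K}\|f\|.$$
Let $h\to0$. Q.E.D.

**Proof of Theorem 1.** For $k=m-1$ the only admissible $W$ is $P_{m-1}$. Apply Lemma 1 to each class $\{f\}$ with $f\in K$. This gives $J_K(V)\ge E(K,P_{m-1})=J_K(P_{m-1})$. Q.E.D.

**Proof of the lower bound in Theorem 2.** Let $K=\{f\in H:f(0)=0\}$, and let $W$ be as in Lemma 1. For $f\in C[0,1]$ put $g(\theta)=f((1-\cos\theta)/2)$. With $\theta_i=\pi i/(6m)$ and $N=2m+1$, define
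$$Tf=\big((g-\Phi_m*g)(\theta_i)\big)_{i=2m}^{4m}\in\mathbb R^N.$$
Then $|Tf|_\infty\le4\|f\|$ and $TP_k=0$. Thus $\dim TW\le n$.

Given $y\in\mathbb R^N$, let $g$ be the even $2\pi$-periodic function that equals $\sum_i y_i(1-12m|\theta-\theta_i|)_+$ on $[0,\pi]$, and let $f$ correspond to it. The summands have disjoint supports, on which $\sin\theta>0.8$. Therefore $f(0)=0$, $g(\theta_i)=y_i$, and
$$\int_0^1|f'|^2=\int_0^\pi\frac{2|g'|^2}{\sin\theta}\,d\theta\le60m|y|_2^2,\qquad \int_{-\pi}^{\pi}g^2=\frac{|y|_2^2}{9m}.$$
Summing over all $12m$ points $\theta_i$ of the period gives
$$|Tf-y|_2^2\le\frac{12m}{2\pi}\int_{-\pi}^\pi|\Phi_m*g|^2\le\frac{2}{3\pi}|y|_2^2\le\frac14|y|_2^2 .$$
So the linear map $y\mapsto Tf$ has an inverse of norm at most 2. Hence $TK$ contains the Euclidean ball of radius $(240m)^{-1/2}$, and
$$4E(K,W)\ge(240m)^{-1/2}w(N,n).$$
It remains to use (1) and Lemma 1. Q.E.D.

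### 5.2. One space on all intervals

For $d\ge1$ and $z\in\mathbb R$, put
$$\varphi_z(x)=(x-z)_+^d\quad(z\ge0),\qquad \varphi_z(x)=(x-z)_+^d-(x-z)^d\quad(z<0).$$
We call $z$ the *knot*. The function $\varphi_z$ is of class $C^{d-1}$. It belongs to $P_d$ on every interval whose interior misses $z$, and it vanishes on $[-A,A]$ if $|z|\ge A$.

We use the well-known one-third trick. For $\gamma\in\{0,1/3\}$, the *grid* $\mathcal D^\gamma$ consists of the intervals $D=2^{-j}([0,1]+i+(-1)^j\gamma)$ with $i,j\in\mathbb Z$. We call $j=j(D)$ the *generation*. Each grid interval is the union of two intervals of the next generation.

Every interval $I$ lies in an interval $D$ of one of the two grids with $|D|\le6|I|$. Indeed, choose $j$ with $3|I|<2^{-j}\le6|I|$. The generation $j$ endpoints of the two grids are more than $|I|$ apart, so $I$ misses those of one grid.

The next lemma is the main construction. It places an approximate copy of a given space on every grid interval, using only finitely many dimensions.

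**Lemma 2.** *For $0\le s\le S$, let $a_s\ge1$ be an integer. Let $U_s\subset C[0,1]$ be a space of dimension at most $n_s$ whose elements belong to $P_d$ on each of $2^{a_s}$ equal subintervals. Let $B$ be a bounded subset of $\sum U_s$, let $\varepsilon>0$, and fix one of the grids. Then there is a space $Y\subset C^{d-1}(\mathbb R)$ of dimension at most $r=3\sum a_sn_s$ such that*
$$E(B,(Y+P_d)_D)\le\varepsilon\quad\text{for every grid interval }D.$$

*Proof.* In part 1 we replace each breakpoint by a tight cluster of knots. In part 2 we show that any one interval meets the clusters of only a few larger intervals. Parts 3 and 4 use this to share the same $r$ parameters among all intervals.

**1.** Each $u\in U_s$ is uniquely a sum of an element of $P_d$ and a combination of the functions $(t-\tau)_+^j$, where $1\le j\le d$ and $\tau\in2^{-a_s}\mathbb Z\cap(0,1)$. Up to a constant factor, $(t-\tau)_+^j$ is the derivative of order $d-j$ of $(t-\tau)_+^d$ with respect to $\tau$. Replace this derivative by the forward difference quotient with step $2^{-M}$. This defines linear maps $U_s\to C[0,1]$ that tend to the inclusion as $M\to\infty$.

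The elements of $B$ can be written as $\sum u_s$ with uniformly bounded $u_s\in U_s$. So we may fix a large $M$, replace each $U_s$ by its image, and approximate bounded sums from these new spaces. We also require $2^{M-a_s}>d(d+1)$ for all $s$. Now every $u\in U_s$ has the form
$$u(t)=p(t)+\sum_\zeta c_\zeta(t-\zeta)_+^d,\qquad p\in P_d,$$
where $\zeta$ runs over the points $\tau+l2^{-M}\in(0,1)$ with $0\le l<d$. For a grid interval $D$ with left endpoint $x_D$, put
$$u^D=|D|^{-d}\sum_\zeta c_\zeta\,\varphi_{x_D+|D|\zeta}.$$
Then $(u^D)_D-u\in P_d$. We call the points $x_D+|D|\zeta$ the *$s$-knots of $D$*.

**2.** Fix $D$, and measure lengths in units of $|D|$. Let $D_i\supset D$ be the grid interval of length $2^i$, for $i\ge0$. Call $(i,s)$ *active* if some $s$-knot of $D_i$ is interior to $D$. All pairs $(0,s)$ are active. We claim that *for each $s$, at most $3a_s$ values of $i$ are active, and all are less than $M$.*

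For $i\ge M$, the knots of $D_i$ are endpoints of grid intervals of length 1, so $i$ is not active.

Let $i$ be active with $a_s\le i<M$. Then $z+l2^{i-M}$ is interior to $D$ for some $0\le l<d$ and some point $z$. This $z$ is interior to $D_i$ and is an endpoint of a grid interval of length $2^{i-a_s}$. Let $2^{\lambda(z)}$ be the largest length of a grid interval with endpoint $z$. Then
$$i-a_s\le\lambda(z)<i,$$
so each $z$ accounts for at most $a_s$ values of $i$. There are at most two possible points $z$:

- If $d2^{i-M}\le1$, then $z$ is the left endpoint of $D$.
- If $d2^{i-M}>1$, then $2^{\lambda(z)}>2^{M-a_s}/d>d+1$. Distinct points with this property are more than $d+1$ apart. But $z$ lies in $D$ or within distance $d$ to its left, so there is at most one such $z$.

Adding the $a_s$ values $i<a_s$ proves the claim.

**3.** Fix bases of the $U_s$. For $j\in\mathbb Z/M\mathbb Z$, choose linear maps $b_{j,s}:\mathbb R^r\to U_s$. As the coordinate functionals of all these maps, take distinct rows of one Vandermonde matrix with $r$ columns. Any $r$ or fewer of these rows are independent. By part 2, for every $D$ the map
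$$\xi\mapsto\big(b_{j(D)-i,\,s}\,\xi\big)_{(i,s)\text{ active}}\tag{2}$$
is onto the corresponding direct sum of spaces $U_s$. Only finitely many different maps (2) occur. So they have uniformly bounded right inverses.

For $0<\eta<2^{-d-1}$, let $Y$ consist of the functions
$$y_\xi=\sum_{D}\eta^{j(D)}\sum_s\big(b_{j(D),s}\,\xi\big)^D,\qquad\xi\in\mathbb R^r.$$
Let us check convergence on $[-A,A]$. A knot $z$ of an interval of generation $j$ is an endpoint of generation $j+M$. It is non-zero, because 0 is an endpoint either in every generation or in none. Hence $|z|\ge2^{-j-M}/3$, and only generations $j\ge j_0(A)$ contribute. Generation $j$ contributes $O(2^j)$ terms, each of norm $O(\eta^j2^{jd})$ in $C^{d-1}[-A,A]$. So the series converges in that space.

**4.** Let $D$ have generation $j$, and let bounded $u_s\in U_s$ be given. By (2), there is a bounded $\xi$ such that $b_{j,s}\xi=u_s$ for all $s$, and $b_{j-i,s}\xi=0$ for all active pairs with $i\ge1$.

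Consider $\eta^{-j}y_\xi$ on $D$, modulo $P_d$. Intervals that strictly contain $D$, and intervals whose interiors miss $D$, contribute nothing. The interval $D$ contributes the copy of $\sum u_s$. Each of its $2^i$ subintervals of generation $j+i$ contributes at most $C\eta^i2^{id}$ in the uniform norm, as we see by replacing $\varphi_z$ with $(x-z)_+^d$. Here $C$ does not depend on $D$ or $\eta$.

So the distance from $\sum u_s$ to $(Y+P_d)_D$ is at most $C\sum_{i\ge1}(2^{d+1}\eta)^i$, which tends to 0 with $\eta$. Q.E.D.

**Proof of the upper bound in Theorem 2.** The spaces to which we apply Lemma 2 come from (1) by the usual dyadic discretization, as in [Kashin 1977]. In this proof $C$ denotes absolute constants.

**1.** For $f\in H$ we have $\omega(f,\delta)\le\sqrt\delta$, so Jackson's inequality gives $J_H(m,k)\le J_H(P_{m-1})\le Cm^{-1/2}$. It remains to prove
$$J_H(m,k)\le C\sqrt{L/(mn)},\qquad L=\ln(em/n).$$
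Since $J_H(m,k)$ is non-decreasing in $k$, we may assume $k\ge m/2$. By the Jackson bound we may also assume $n\ge100$.

Put $d=k+1$, $N_0=\lfloor d/20\rfloor\ge m/80$, and $N_s=2^sN_0$. Let $S$ be the least integer with $N_{S+1}\ge m^2$, and put
$$n_s=\lfloor2^{-s/2}n/100\rfloor,\qquad a_s=s+2.$$

**2.** Write $f\in H$ as $\sum_{\nu\ge0}\alpha_\nu\cos\pi\nu t$. Then $\sum\nu^2\alpha_\nu^2\le1$. Our family will contain the constants, so assume $\alpha_0=0$. By the Cauchy–Schwarz inequality, $\sum|\alpha_\nu|\le2$ and $\sum_{\nu\ge m^2}|\alpha_\nu|\le2/m$. Let $f_*$ be the part of the series with $\nu<N_0$, and let $f_s$ be the part with $N_s\le\nu<2N_s$.

Sample $f_s$ at $G=8N_s$ equally spaced points $t_i$ of the period $[0,2)$. The sample vector has Euclidean norm at most $2N_s^{-1/2}$. By (1),
$$w(G,n_s)\le C\,2^{s/4}\sqrt{(L+s)/n}.$$
This also holds when $n_s=0$, with $w(G,0)=1$. Fix a subspace of $\mathbb R^G$ that attains $w(G,n_s)$.

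The linear map $y\mapsto G^{-1}\sum_iy_i\Phi_{2N_s}(\pi(t-t_i))$ has norm at most 3 from the maximum norm to the uniform norm on $\mathbb R$. It recovers $f_s$ from its samples. So the image of our subspace is a fixed space of dimension at most $n_s$, consisting of trigonometric polynomials of degree $<4N_s$ in $\pi t$, which contains a function $g_s$ with
$$\sup|f_s-g_s|\le C\,2^{-s/4}\sqrt{(L+s)/(mn)}.\tag{3}$$
In particular $\sup|g_s|\le C$.

**3.** On each of $2^{a_s}$ equal subintervals of $[0,1]$, interpolate $g_s$ at $d+1$ equally spaced nodes, including the endpoints. The interpolants lie in a fixed space $U_s$ as in Lemma 2. By Bernstein's inequality, the interpolation error is at most
$$\frac{(\pi N_0)^{d+1}}{(d+1)!}\sup|g_s|\le2^{-d}\sup|g_s|.$$
In the same way, $f_*$ is within $2^{1-d}$ of $P_d$ on $[0,1]$.

Now sum (3) over $s$, and use $S=O(\ln m)$ and $d>m/2$. We find that every $f\in H$ is within $C\sqrt{L/(mn)}$ of $P_d+B$, where $B$ is a fixed bounded subset of $\sum U_s$.

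**4.** Apply Lemma 2 with $\varepsilon=1/m$ to both grids. Let $V$ be the sum of $P_d$ and the two resulting spaces. Then $V\subset C^k(\mathbb R)$, and
$$\dim V\le k+2+6\sum_s(s+2)n_s\le k+2+0.91n\le m.$$
For every $D$ in either grid, $E(H,V_D)\le C\sqrt{L/(mn)}$.

Finally, let $I$ be any interval, and choose $D\supset I$ with $|D|\le6|I|$. Transfer $f\in H$ to $I$ and extend it continuously by constants to $D$. Rescaling $D$ to $[0,1]$ gives an element of $\sqrt6\,H$. Hence $E(H,V_I)\le\sqrt6\,E(H,V_D)$. Q.E.D.

### 5.3. The sharp constant

Lemma 2 loses a constant factor in the dimension, so Theorem 3 needs another construction. We first prove a quantitative version of a known principle: splines of high degree nearly reproduce band-limited functions (see, e.g., [Lyubarskii Madych 1994]). By $C_q$ we denote constants that depend only on the integer $q\ge2$.

**Lemma 3.** *Let $Z$ be a non-empty $p$-periodic subset of a translate of $\frac p{2q}\mathbb Z$, with $\rho p$ points per period. Let $d\ge1$ and $|\omega|\le(1-1/q)\pi\rho$. Then there is a continuous function $\psi$ with*
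$$\sup_x|\psi(x)-e^{i\omega x}|\le C_q(1-1/q)^d,\qquad \psi^{(d+1)}=\sum_{z\in Z}\beta_z\delta_z,\qquad|\beta_z|\le C_q\,p|\omega|^{d+1}.$$

*Proof.* We may assume that $\omega\ne0$ and $Z\subset\frac p{2q}\mathbb Z$. Put $\omega_l=\omega+2\pi l/p$. The set $\Lambda=\{l:-\pi\rho\le\omega_l<\pi\rho\}$ consists of $\rho p$ consecutive integers, including 0. Choose $p$-periodic weights $w_z$ so that the numbers
$$c_l=\sum_{z\in Z\cap[0,p)}w_ze^{-2\pi ilz/p}$$
satisfy $c_0=1$ and $c_l=0$ for the other $l\in\Lambda$. This is a non-singular Vandermonde system. Only finitely many such systems occur for a given $q$, so $|w_z|,|c_l|\le C_q$. Put
$$\psi(x)=e^{i\omega x}+\sum_{l\notin\Lambda}c_l(\omega/\omega_l)^{d+1}e^{i\omega_lx}.$$
The last sum is at most $C_q(1-1/q)^{d+1}\sum_{l\notin\Lambda}(\pi\rho/\omega_l)^2$ in absolute value, which gives the first estimate. By the Poisson formula, $\psi^{(d+1)}=(i\omega)^{d+1}p\sum_{z\in Z}w_ze^{i\omega z}\delta_z$. Q.E.D.

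**Proof of Theorem 3.** In parts 1–3 we assume $k_m/m\to0$ and build a family that imitates a spline space on every interval. Parts 4 and 5 give the lower bounds.

**1.** Fix $q\ge2$ and let $m$ be large. Put $d=\max\{k_m+1,\lceil\sqrt m\rceil\}$ and $\mu=m-d-2$, so that $\mu/m\to1$.

Write each non-zero dyadic rational as $z=(2i+1)2^{-\ell-1}$ with $i,\ell\in\mathbb Z$. Define its *stage* as $\sigma(z)=q\ell+r$, where $1\le r\le q$ and $r\equiv i\pmod q$. Let $Z_\sigma$ consist of 0 and all points of stage at most $\sigma$.

If $\sigma=q\ell+r$ with $0\le r<q$, then $Z_\sigma$ consists of $2^{-\ell}\mathbb Z$ and the midpoints of $r$ out of every $q$ consecutive cells. It satisfies the hypothesis of Lemma 3, with period $q2^{-\ell}$ and density $\rho_\sigma=(1+r/q)2^\ell$. Moreover, for every interval $I$,
$$1<\rho_{\sigma+1}/\rho_\sigma\le1+1/q,\qquad \#(Z_\sigma\cap I)\le\rho_\sigma|I|+2q.\tag{4}$$

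Since 2 is invertible modulo $2\mu+1$, each dyadic rational $z$ has a residue $\kappa(z)\in\{0,\dots,2\mu\}$. For $0<\eta<1/2$ and $Q\in P_{\mu-1}$, put
$$v_Q=\sum_{z\ne0}\eta^{\sigma(z)}Q(\kappa(z))\,\varphi_z.$$
The non-zero knots in $[-A,A]$ have stages bounded below. So by (4) the series converges in $C^{d-1}[-A,A]$. Let $V$ be spanned by $P_d$, $\varphi_0$ and all $v_Q$. Then $V\in\mathcal F_m^{k_m}$.

**2.** Given $I$, let $\sigma=q\ell+r$, with $0\le r<q$, be the largest integer such that $\rho_\sigma|I|\le\mu-2q$. By (4),
$$\rho_\sigma|I|>\frac q{q+1}(\mu-2q),\qquad\#(Z_{\sigma+j}\cap I)\le2^j\mu\quad(j\ge0).$$
Put $N=\lfloor\frac{q-1}{q+1}(\mu-2q)\rfloor$.

Let $f\in\mathrm{Lip}$; we may assume $f(0)=0$. Apply Favard's inequality to its even 2-periodic extension. This gives a sum $\sum_{|\nu|<N}\alpha_\nu e^{i\pi\nu t}$ with $|\alpha_\nu|\le2$. Rescale $I$ to $[0,1]$, so that $Z_\sigma$ gets density $\rho_\sigma|I|$. Apply Lemma 3 to each exponential and take real parts. Returning to $I$, we get a spline
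$$\psi=p_0+\sum_{z\in Z_\sigma\cap I}c_z\varphi_z,\qquad p_0\in P_d,\qquad|c_z|\le A_1|I|^{-d},$$
such that
$$\|f-\psi_I\|\le\frac1{2N}+4mC_q(1-1/q)^d.\tag{5}$$
The constant $A_1$, like $A_2$ below, depends only on $q,d,\mu$.

**3.** The points of $Z_\sigma\cap I$ lie in $2^{-\ell-1}\mathbb Z$, and $2^{\ell+1}|I|\le2\mu$. So their residues are distinct. There are at most $\mu$ of these points. Lagrange interpolation therefore gives $Q\in P_{\mu-1}$ with
$$Q(\kappa(z))=c_z\eta^{-\sigma(z)}\qquad(z\in Z_\sigma\cap I,\ z\ne0).$$
Since $\sigma(z)\le\sigma$ for these points, $|Q|\le A_2|I|^{-d}\eta^{-\sigma}$ on $\{0,\dots,2\mu\}$.

On $I$, modulo $P_d$ and $\varphi_0$, the difference $v_Q-\psi$ equals
$$\sum_{z\in I,\ \sigma(z)>\sigma}\eta^{\sigma(z)}Q(\kappa(z))(x-z)_+^d.$$
Its uniform norm on $I$ is at most $A_2\mu\sum_{j\ge1}(2\eta)^j$. Choose $\eta$, independently of $I$ and $f$, to make this less than $m^{-2}$. Since $d\ge\sqrt m$, (5) now gives
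$$\limsup_{m\to\infty}2m\,J_{\rm Lip}(m,k_m)\le\frac{q+1}{q-1}.$$
As $q$ is arbitrary, the upper limit is at most 1.

**4.** Let $K=\{f\in\mathrm{Lip}:\|f\|\le1\}$. We recall the classical lower bound: on $[a,1]$, a space of dimension at most $m'$ misses some $f\in K$ by at least $(1-a)/(2m')$.

Indeed, take $m'+1$ equally spaced points of $[a,1]$, including the ends. Some non-zero combination of the values at these points annihilates the space. Let $f$ be piecewise linear, with values $\pm(1-a)/(2m')$ whose signs match the coefficients, and constant on $[0,a]$. Applying the combination to the approximation error proves the bound. Taking $a=0$ gives $2m\,J_{\rm Lip}(m,k)\ge1$.

**5.** Suppose that $k=k_m\ge\theta m$ along a subsequence, where $\theta>0$. We show that $P_k$ spends too many dimensions near an endpoint. Fix $a\in(0,\theta/8)$ so small that
$$2a\ln(8/a)<(\theta/2)\ln(1+\sqrt a).$$
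Put $j=\lceil2am\rceil$ and $u=\lfloor k/2\rfloor$. Let $T$ be the Chebyshev polynomial of degree $u$ for $[a,1]$. Then $|T|\le1$ on $[a,1]$, and $|T|\ge\frac12(1+\sqrt a)^u$ on $[0,a/2]$.

For large $m$, the space $X=T\cdot P_{j-1}$ lies in $P_k$. Chebyshev's growth estimate gives $\|g\|\le(8/a)^j\max_{[0,a/2]}|g|$ for $g\in P_{j-1}$. Therefore every $h\in X$ satisfies
$$\max_{[a,1]}|h|\le\delta_m\|h\|,\qquad\delta_m=2(8/a)^j(1+\sqrt a)^{-u}.$$
By the choice of $a$, the number $\delta_m$ is exponentially small in $m$.

Let $W$ be as in Lemma 1. By Auerbach's lemma, there is a projection $\Pi$ of $C[0,1]$ onto $X$ of norm at most $j$. The space $(\mathrm{Id}-\Pi)W$ has dimension at most $m-j$. A best approximation $w\in W$ to $f\in K$ has norm at most 2. So replacing $w$ by $w-\Pi w$ changes it on $[a,1]$ by at most $2j\delta_m$. Part 4 gives
$$2m\,E(K,W)\ge\frac{(1-a)m}{m-j}-4mj\delta_m\ge\frac{1-a}{1-2a}-o(1),$$
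uniformly in $W$. By Lemma 1, $2m\,J_{\rm Lip}(m,k_m)$ does not tend to 1. Q.E.D.

### 5.4. Final criteria

**Proof of Theorem 4.** As observed in [Kreinovich Quintana 1991], a shift or rescaling of an optimal family is optimal. So the unique optimal family $V$ is invariant, and their Theorem 4 says that it consists of polynomials.

We include a standard argument that also gives the degree. Since $V\subset C^1(\mathbb R)$ is finite-dimensional and invariant, the operators $\partial=d/dx$ and $x\partial$ preserve it. Their commutator is $\partial$, so $\operatorname{tr}\partial^j=\operatorname{tr}(\partial^{j-1}[\partial,x\partial])=0$ on $V$ for all $j\ge1$. Hence $\partial$ is nilpotent on $V$, and $V\subset P_{m-1}$.

Theorem 2 with $k=m-1$ now gives $J_H(V)\ge c\,m^{-1/2}$. Dividing by the upper bound for $J_H(m,k)$ proves (a).

In (b), the optimal families are those with $J_H(V)\le2J_H(m,k)$. They exist, since $0<J_H(m,k)<\infty$. If $n\ge C\ln m$ with $C$ large enough, the factor in (a) exceeds 2. So no final invariant criterion selects any of them. Q.E.D.
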